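# Linear Segments and Bifurcations of Rate-Distortion Curves: Worst Case, Hardness and Smoothed Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Blahut–Arimoto (BA) algorithm skips the linear segments of a rate-distortion (RD) curve and slows down at its bifurcations. The constrained BA (CBA) algorithm was designed to cope with these events. In this paper we study how often they occur. With a uniform source, $O(n)$ letters and distortions in $\{0,1,2\}$, the curve can have $2^n$ linear segments, and it never has more than $2^{O(n)}$. Deciding whether a curve has even one linear segment is NP-hard. Such behaviour is fragile. If each reproduction letter receives an independent Gaussian offset of size $\sigma$, then for a uniform source on $M$ letters and any distortion matrix with entries in $[0,1]$, the whole curve has $O(M/\sigma)$ bifurcations in expectation, up to logarithmic factors. The linear dependence on $M$ is optimal. We also characterize the target distortions at which the CBA algorithm converges geometrically. The exceptional targets can be exponentially many, but after perturbation their expected number is nearly linear.

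## 1 Introduction

The RD function of Shannon [23] gives the least rate at which a source can be reproduced with a prescribed average distortion. For a source $X$, a reproduction $Y$ and a distortion measure $d$, it is

$$R(D)=\min_{P_{Y|X}} I(X;Y)\quad\text{subject to}\quad \mathbb E\,d(X,Y)\le D .$$

On finite alphabets it is usually computed by the BA algorithm [3, 7], which minimizes $I(X;Y)+\lambda\,\mathbb E\,d(X,Y)$ for one slope parameter $\lambda$ at a time.

Two phenomena obstruct this procedure. First, the set of reproduction letters in use changes at certain slopes [6, 22], and the iteration slows down near these bifurcations [2]. Second, the curve may contain a linear segment [6, Example 2.7.3], of which a sweep over $\lambda$ finds only one point. Methods that track the optimal channel along the curve must also detect these events [1].

Chen et al. [9] addressed these difficulties with the CBA algorithm, which fixes $D$ and updates $\lambda$ at every step. Related iterations appear in [14, 27]. They proved an $O(1/n)$ error bound, and reported good performance on an example with one linear segment and two bifurcations.

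This leaves open how serious the obstruction is in general. How many linear segments and bifurcations can a curve have? Can they be detected in advance? How many should one expect? We know of no earlier estimate of their number. We obtain four results.

1. The number of linear segments can be exponential in the alphabet sizes, already for a uniform source and three distortion values. Two values never produce a segment.
2. It is NP-hard to decide whether a curve has a linear segment, that is, whether the BA sweep misses part of it.
3. After a small random perturbation of the distortion measure, the expected number of bifurcations is nearly linear for sources that are roughly uniform. No conditioning assumption is needed.
4. The CBA algorithm converges geometrically exactly at the targets where strict complementarity holds. Hence results 1 and 3 also count the targets where it is slow.

Results 1 and 3 parallel the work of Klee and Minty [16] and of Spielman and Teng [25] on the simplex method. The closest analogues are the exponential Lasso path of Mairal and Yu [19] and its polynomial smoothed bound by Li and Singer [17]. Perturbations that leave the constraint matrix intact are studied in [4], and hard questions about simplex paths in [10]. Those paths are piecewise linear. Here the matrix $(e^{-\lambda d_{ij}})$ itself moves with the parameter, and the optimizer can jump. Result 2 also differs from the hardness of the information bottleneck [8], since each single value $R(D)$ is given by a convex program.

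Several tools are borrowed. We use the Cantor encoding by saturated gates [24], leave-one-out counting as in [5], double sampling as in [12, 13], and the error-bound approach to geometric convergence [18]. Local criteria similar to result 4 are known for fixed-slope iterations [2] and for channel capacity [21].

Section 2 fixes the notation and derives a packing form of the RD problem. Section 3 states and proves the main theorems. Section 4 gives examples and consequences, and Section 5 concludes.

## 2 Critical Slopes and the Packing Form

The source has $M\ge2$ letters with probabilities $p_i\ge p_{\min}>0$, and there are $N\ge2$ reproduction letters. The distortions $d_{ij}$ are real numbers; adding a constant to all of them only translates the curve. Put $D_{\min}=\sum_ip_i\min_jd_{ij}$ and $D_{\max}=\min_j\sum_ip_id_{ij}$. A *linear segment* is a maximal subinterval of $[D_{\min},D_{\max}]$, of positive length, on which $R$ is affine. We write $\Sigma_N$ for the probability simplex.

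### 2.1 Optimality conditions

The following facts are classical [6, Chapter 2], [7]. For $\lambda>0$ let $A_{ij}=e^{-\lambda d_{ij}}$ and

$$F_\lambda(r)=-\sum_ip_i\log(Ar)_i,\qquad V(\lambda)=\min_{r\in\Sigma_N}F_\lambda(r)=\min_D\,[R(D)+\lambda D].\tag{2.1}$$

The function $V$ is concave, and its corners correspond one-to-one to the linear segments.

Let $Q(\lambda)$ be the set of minimizers $r$. The vector $y=Ar$ is the same for all of them. A distribution $r$ lies in $Q(\lambda)$ if and only if

$$c_j(\lambda,r):=\sum_i\frac{p_iA_{ij}}{(Ar)_i}\le1\quad\text{for all }j.\tag{2.2}$$

Write $c_j$ for the value on $Q(\lambda)$, and call the letter $j$ *active* if $c_j=1$. Minimizers are supported on active letters. These statements about minimizers hold for every positive matrix $A$.

The optimal channels at slope $-\lambda$ are $w_{ij}=r_jA_{ij}/y_i$ with $r\in Q(\lambda)$. Such a channel has output distribution $r$ and distortion $\langle\delta,r\rangle$, where $\delta_j=\sum_ip_iA_{ij}d_{ij}/y_i$.

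With $\psi(z)=e^z-1-z$, direct substitution gives, for every $r\in\Sigma_N$,

$$F_\lambda(r)-V(\lambda)=\sum_ip_i\,\psi\Big(\log\frac{(Ar)_i}{y_i}\Big)+\sum_jr_j(1-c_j).\tag{2.3}$$

We call $\lambda$ a **critical slope** if some $r\in Q(\lambda)$ vanishes at an active letter.

**Remark 2.1.** Every linear segment and every change of support occurs at a critical slope. Indeed, suppose $\lambda$ is not critical. A linear dependence among the active columns of $A$ has coefficients summing to zero, because $c_j=1$ for these columns. Moving a minimizer along it would make an active coordinate vanish. So the active columns are independent, and the minimizer is unique. The implicit function theorem, applied to $c_j(\lambda,r)=1$ for active $j$, then shows that near $\lambda$ the minimizer is analytic with constant support.

### 2.2 The CBA iteration

Fix $D\in(D_{\min},D_{\max})$, and let $-\lambda^*$ be the slope of $R$ at $D$. The optimal output distributions form the polytope

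$$Q_D=\{r\in\Sigma_N:\ Ar=y,\ \langle\delta,r\rangle=D\},$$

where $A,y,\delta$ are taken at $\lambda^*$. For $r\in Q_D$, some row of $d$ is nonconstant on the support of $r$, since $R(D)>0$. Hence $\partial_\lambda^2F_\lambda(r)<0$. In particular $\lambda^*$, which solves $\partial_\lambda F_\lambda(r)=D$, is unique.

We call $D$ **degenerate** if some active letter has $r_j=0$ for all $r\in Q_D$. Otherwise, by convexity, some $r\in Q_D$ is positive on all active letters.

The CBA algorithm [9] starts from the uniform distribution $r^{(1)}$. At step $n$ it solves $\partial_\lambda F_\lambda(r^{(n)})=D$ for $\lambda_n$, and sets $r_j^{(n+1)}=r_j^{(n)}c_j(\lambda_n,r^{(n)})$. The error of its rate estimate is $e_n=e(r^{(n)})$, where

$$e(r)=\sup_{\lambda\ge0}\,[F_\lambda(r)-\lambda D]-R(D)\ge0 .$$

The convergence proof in [9, Section 3.1] shows that

$$e_n\le D_{KL}(r^*\|r^{(n)})-D_{KL}(r^*\|r^{(n+1)})\quad\text{for every }r^*\in Q_D.\tag{2.4}$$

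### 2.3 The packing form

Both of our constructions separate a constant background from the matrix $A$.

**Lemma 2.2.** *Let $A_{ij}=b+B_{ij}$, where $b>0$ and $B\neq0$ is nonnegative. For $x\in\mathbb R^M_{>0}$ put $|x|=\sum_ix_i$ and $\omega=b/(1+b|x|)$. Call $x$ a packing solution if there is $\mu\ge0$ with*

$$B^{\top}x\le\mathbf 1,\qquad \mu_j=0\ \text{ if }(B^{\top}x)_j<1,\qquad \frac{p_i}{x_i}=\omega+(B\mu)_i .\tag{2.5}$$

*A packing solution exists. For any packing solution, the active letters are those with $(B^\top x)_j=1$, and*

$$\min_{r\in\Sigma_N}\Big[-\sum_ip_i\log(Ar)_i\Big]=\sum_ip_i\log\frac{x_i}{p_i}-\log(1+b|x|).\tag{2.6}$$

*Proof.* Given (2.5), we have $\sum_j\mu_j=x^\top B\mu=1-\omega|x|=1/(1+b|x|)$. Thus $r=(1+b|x|)\mu$ lies in $\Sigma_N$, and $(Ar)_i=(1+b|x|)p_i/x_i$. It follows that

$$c_j=\frac{b|x|+(B^\top x)_j}{1+b|x|}\le1 .$$

By (2.2), $r$ is a minimizer, and both claims about $x$ follow.

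For existence, take a minimizer $r$ and put $u_i=p_i/(Ar)_i$ and $\theta=1-b|u|$. Condition (2.2) reads $B^\top u\le\theta\mathbf 1$, so $\theta>0$. Then $x=u/\theta$ and $\mu=\theta r$ satisfy (2.5). ∎

The derivative of the right side of (2.6) in $x_i$ is $p_i/x_i-\omega$. When it is positive, a corner of $x_i$ produces a corner of the optimal value.

## 3 Analysis of Linear Segments and Bifurcations

We state the four theorems first and prove them in the subsections that follow.

**Theorem 3.1 (worst case).**

*(i) For every $n\ge1$ there is an RD problem with a uniform source, $M=6n+O(\sqrt n)$, $N=12n+O(\sqrt n)$ and $d_{ij}\in\{0,1,2\}$ whose curve has at least $2^n$ linear segments.*

*(ii) If all $d_{ij}\in\{0,1,\dots,\Delta\}$, the curve has at most $(\Delta+2)^{O(M+N)}$ linear segments, for any source.*

*(iii) If $d$ takes only two values, the curve has no linear segment.*

**Theorem 3.2 (hardness).** *Given a rational source distribution and an integer distortion matrix, it is NP-hard to decide whether the RD curve has a linear segment. This holds even if $d$ takes only three values.*

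**Theorem 3.3 (smoothed bound).** *Let $d_{ij}=\bar d_{ij}+\xi_j$, where $\bar d_{ij}\in[0,1]$ are arbitrary, the $\xi_j$ are independent $\mathcal N(0,\sigma^2)$ variables, and $0<\sigma\le1$. The number $\mathcal K$ of critical slopes in $(0,\infty)$ satisfies*

$$\mathbb E\,\mathcal K\le\frac C\sigma\sqrt{\frac{\min\{M,N\}}{p_{\min}}}\ \log^{5/2}\frac{N}{\sigma p_{\min}},$$

*where $C$ is an absolute constant. For a uniform source this is at most $C\sigma^{-1}M\log^{5/2}(MN/\sigma)$.*

**Theorem 3.4 (CBA algorithm).** *Let $D\in(D_{\min},D_{\max})$. If $D$ is not degenerate, then $e_n=O(q^n)$ for some $q<1$ depending on the problem and on $D$. If $D$ is degenerate, then $\sum_n\sqrt{e_n}=\infty$.*

### 3.1 Exponentially many linear segments

We first show that an RD problem can evaluate a network of minima. We then build a network that runs Euclid's algorithm.

A *network* has nodes $1,\dots,M$. Each node $v$ has a nonempty family $\mathcal S_v$ of subsets of $\{1,\dots,v-1\}$, and the value

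$$x_v(s)=\min_{S\in\mathcal S_v}\Big(1-s\sum_{i\in S}x_i(s)\Big).$$

Take the uniform source on the nodes, and one reproduction letter $(v,S)$ for each $S\in\mathcal S_v$. Its distortion from node $i$ is $0$ if $i=v$, is $1$ if $i\in S$, and is $2$ otherwise. Put

$$t=e^{-\lambda},\qquad s=\frac t{1+t},\qquad b=\frac{t^2}{1-t^2}=\frac{s^2}{1-2s}.$$

Then $e^{-\lambda d_{ij}}=(1-t^2)(b+B_{ij})$, where $B_{ij}$ equals $1$, $s$ and $0$ in the three cases. So $V(\lambda)$ differs from (2.6) by an analytic function.

**Lemma 3.5.** *If $0<s\le1/(8M)$, the vector of node values is a packing solution, and $p_i/x_i>\omega$ for all $i$.*

*Proof.* By induction $x_v\in[7/8,1]$, and $B^\top x\le\mathbf 1$ by definition. For each $v$ choose a minimizing set $S_v$. Put a multiplier $\mu_v$ on the letter $(v,S_v)$, and zero on all other letters. The equations in (2.5) become

$$\mu_i=\frac1{Mx_i}-\omega-s\sum_{v:\,i\in S_v}\mu_v .$$

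Solve them for $i=M,M-1,\dots,1$. Since $\omega\le b\le1/(48M)$, induction gives

$$0<\frac1M\Big(1-\frac1{48}-\frac17\Big)\le\mu_i\le\frac8{7M}.$$

This proves both claims. ∎

**Proof of Theorem 3.1.** (i) Let $m$ be the least positive integer with $m^2\ge8(2m+6n+18)$, so $m=O(\sqrt n)$. We say that a node *reads* $S$ if its family is $\{S\}$.

A first group of $m$ nodes reads the empty set and has value $1$. A second group of $m$ nodes reads the first group and has value $1-ms$. Then come layers $0,1,\dots,n+2$. Each layer has three types of nodes, with two identical nodes of each type.

In layer $0$, the three types read the first group, the second group, and $m-1$ nodes of the first group. With $\theta=m^2s$, their values are

$$1-ms,\qquad 1-ms+s\theta,\qquad 1-ms+s .$$

For $0<\theta<1$, the two gaps between consecutive values are $s\theta$ and $s(1-\theta)$.

In each later layer, a node has two sets. Each set consists of three nodes of the previous layer: one of the node's own type, and both of one other type. If the previous layer has values $z_1,z_2,z_3$, the new value of type $1$ is therefore $1-s(z_1+2\max\{z_2,z_3\})$, and similarly for the other types.

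Altogether $M=2m+6n+18$ and $N=2m+12n+30$. Since $\theta<1$ implies $s<1/(8M)$, Lemma 3.5 applies.

Suppose that $z_1\le z_2\le z_3$, with gaps $\alpha=z_2-z_1$ and $\beta=z_3-z_2$. The next layer has values

$$z+s\alpha,\qquad z,\qquad z+s\beta,\qquad\text{where } z=1-s(3z_3-\beta).\tag{3.1}$$

Apart from the factor $s$, the unordered pair of gaps thus changes from $\{\alpha,\beta\}$ to $\{\min\{\alpha,\beta\},|\alpha-\beta|\}$. This is one step of the subtractive Euclidean algorithm.

Exactly $2^n$ values $\theta\in(0,1)$ lead from $\{\theta,1-\theta\}$ to two equal numbers for the first time at step $n$. To see this, work backwards up to scaling. The pair $\{1,1\}$ has the single predecessor $\{1,2\}$. A pair of distinct positive numbers $\{\alpha,\beta\}$ has the two predecessors $\{\alpha,\alpha+\beta\}$ and $\{\beta,\alpha+\beta\}$. This gives $2^{n-1}$ unordered pairs, and each yields two values of $\theta$.

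Fix such a value $\theta_0$. The three values in each of the layers $0,\dots,n$ are then distinct. So all node values up to layer $n+1$ are polynomials in $s$ near $s_0=\theta_0/m^2$.

Near $\theta_0$, the first $n$ Euclidean steps are fixed invertible linear maps. The difference of the two gaps in layer $n$ is therefore $s^{n+1}h(\theta)$, where $h$ is a nonzero affine function with $h(\theta_0)=0$. By (3.1), two values in layer $n+1$ cross at $s_0$ with different derivatives, while the third value is smaller.

Consequently the two identical nodes of that third type in layer $n+2$ have a corner at $s_0$, and all other nodes are smooth there. By (2.6) and Lemma 3.5, $V$ has a corner. This gives $2^n$ linear segments.

(ii) There is a linear segment of slope $\log t$, with $0<t<1$, exactly when some $u\in\mathbb R^M$ and $r,r'\in\Sigma_N$ satisfy

$$u_i\sum_jt^{d_{ij}}r_j=u_i\sum_jt^{d_{ij}}r'_j=p_i,\qquad\sum_iu_it^{d_{ij}}\le1,\qquad\sum_{i,j}u_it^{d_{ij}}d_{ij}(r_j-r_j')>0 .$$

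Using a new variable $z$ for each inequality, replace $P\ge0$ by $P=z^2$ and $P>0$ by $Pz^2=1$. We obtain a real algebraic set in $k=O(M+N)$ variables, defined by equations of degree at most $\Delta'=\Delta+4$. By Milnor's theorem [20], it has at most $\Delta'(2\Delta'-1)^{k-1}$ connected components. A concave function has countably many corners, so $t$ is constant on each component. The bound follows.

(iii) After an affine change we may assume $d_{ij}\in\{0,1\}$. Then $y_i=1-(1-t)(dr)_i$, so $y$ determines the vector $dr$. It therefore determines the distortion $\sum_ip_it\,(dr)_i/y_i$. ∎

### 3.2 Hardness of detecting a linear segment

The network above creates segments while it computes. For a reduction we need gates that create none, followed by one gate that can.

**Proof of Theorem 3.2.** We reduce from 3-SAT. Let the formula have variables numbered $2,\dots,n$; the index $1$ is a dummy.

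*Step 1: a circuit with one real input.* Write $[a]=\min\{1,\max\{0,a\}\}$, and call such a gate a *clamp*. For an input $\rho_0\in[0,1]$ define

$$\beta_k=[3\rho_{k-1}-1],\qquad\rho_k=3\rho_{k-1}-2\beta_k,\qquad k=1,\dots,n .$$

All these values lie in $[0,1]$. Evaluate the formula as follows.

- A literal with value $\ell\in\{\beta_k,1-\beta_k\}$ gets the gate $\ell'=[4\ell-2]$.
- A clause gets the gate $[3(\ell_1'+\ell_2'+\ell_3')-1]$.
- The clause values are combined two at a time by gates $[3(z+z')-4]$, ending in one value $\alpha$.

Put $a^*=3-2\rho_n-2\alpha$. The circuit has two properties.

**(U)** If the formula is unsatisfiable, then $a^*\ge1$ for every input. Indeed, $\alpha>0$ would force every clause to contain a literal with $\ell>1/2$, and such literals are consistent.

**(S)** If the formula is satisfiable, then $a^*$ has a simple zero at some $\rho_0^*\in(2/3,1)$. Near this input, the argument of every clamp has distance at least $3^{-n}$ from $[0,1]$.

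To verify (S), take a satisfying assignment $(\beta_k)$ with $\beta_1=1$. Set $\rho_n=1/2$ and $\rho_{k-1}=(\rho_k+2\beta_k)/3$. Each $\rho_k$ has distance at least $3^{k-n}/2$ from $0$ and $1$, and $3\rho_{k-1}-1=\rho_k\pm1$. The remaining clamps have inputs in $\{0,1\}$, so their arguments have distance at least $1$ from $[0,1]$. Nearby, $\alpha=1$ and $\rho_n=3^n\rho_0+\text{const}$.

Replace each positively weighted input $z$ by $1-\bar z$, where $\bar z=1-z$ is a new linear gate. Number the gates $0,\dots,m$, with $z_0=\rho_0$. Gate $k\ge1$ now has an argument

$$a_k=\theta_k-\sum_{l<k}w_{kl}z_l,\qquad|a_k|\le8,$$

where $\theta_k$ and $w_{kl}$ are nonnegative integers with $\theta_k\le8$ and $\sum_lw_{kl}\le9$. Each gate $1,\dots,m-1$ is either linear, $z_k=a_k$, or a clamp, $z_k=[a_k]$. The last gate is $z_m=\min\{0,a_m\}$ with $a_m=a^*$.

*Step 2: packing inequalities.* Gate $k$ receives a variable $x_k$, which represents $20+z_k$. A clamp also receives a second variable $x_k'$. Regard $a_k$ as a function of $x$ by substituting $z_l=x_l-20$. For $s\in(0,1)$ impose

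$$
\begin{array}{ll}
\text{gate }0: & (20+s)x_0\le420,\\
\text{linear gate}: & x_k\le20+a_k,\\
\text{clamp}: & x_k+x_k'\le40+2a_k,\qquad x_k\le21,\qquad x_k'\le20+2a_k,\\
\text{last gate}: & x_m\le20,\qquad x_m\le20+a_m .
\end{array}\tag{3.2}
$$

The *greedy rule* for a gate maximizes the sum of the logarithms of its own variables, given the earlier ones. For a clamp with $|a_k|\le9$, it gives $x_k=20+[a_k]$ and $x'_k=20+2a_k-[a_k]\ge2$. Applying the rule to all gates in order yields a point $x^\circ(s)$. This point reproduces the circuit on the input $\rho_0=20(1-s)/(20+s)$.

Move the variables in (3.2) to the left and divide by the constant terms. The system becomes $B^\top x\le\mathbf 1$. Only finitely many coefficients can occur, so $B_{ij}=(f_{ij}+g_{ij}s)/h$ for an absolute integer $h$ and nonnegative integers with $f_{ij}+g_{ij}\le h$.

Give each variable of gate $k$ a probability $P_k$ proportional to $\eta^k$. Here $\eta=2^{-cm}$, and $c$ is a large absolute integer. The implied constants below do not depend on $c$. Choose an integer $\Delta\ge2$, of size polynomial in $m$, with $2^{1-\Delta}\le\eta P_m$.

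*Step 3: the RD problem.* Split each row of $B$ into $h$ equally likely source letters, and each column into $h$ reproduction letters. Let block $(i,j)$ of the distortion matrix be circulant. Each of its rows has $f_{ij}$ entries $0$, $g_{ij}$ entries $1$, and all other entries $\Delta$. This instance is computable in polynomial time. Put

$$t=e^{-\lambda},\qquad s=\frac{t-t^\Delta}{1-t^\Delta}=1-\frac1{1+t+\dots+t^{\Delta-1}},\qquad b=\frac{t^\Delta}{1-t^\Delta}.$$

The average of $t^d$ along a row of block $(i,j)$ is $(1-t^\Delta)(b+B_{ij})$. The function $F_\lambda$ is convex and invariant under a simultaneous cyclic shift of all groups, so it has an invariant minimizer. Thus $V(\lambda)$ equals the value (2.6) for the matrix $b+B$, up to an analytic term. We work with this reduced problem. Rescaling the inequalities back to the form (3.2) only rescales $\mu$.

*Step 4: a satisfiable formula gives a segment.* The input $\rho_0^*>2/3$ corresponds to some $s^*\in(0,1/3)$. Since $ds/dt>0$ and $s\ge1/3$ at $t=1/2$, this value is attained at some $t^*<1/2$. Near $t^*$ we have $\omega\le b\le\eta P_m$.

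We show that $x^\circ(s)$ is a packing solution there. Choose the multipliers from the last gate backwards, keeping those of gate $k$ below $P_k$. After subtracting $\omega$ and the contributions of later gates from $p_i/x_i$, a variable of gate $k$ still requires the amount

$$q_i=P_k\big(1/x_i-O(\eta)\big)>0 .$$

A gate with one variable supplies this amount through one of its tight inequalities.

For a clamp, (S) gives $|x_k-x_k'|\ge2\cdot3^{-n}$. Since $n\le m$ and $c$ is large, the smaller variable requires the larger amount. The first inequality of the clamp is tight, and so is the separate bound on the smaller variable. Put the smaller amount on the former, and the difference of the two amounts on the latter. This proves (2.5).

By (S), all coordinates of $x^\circ$ are analytic near $s^*$ except $x_m^\circ$, which has a corner. Since $P_m/x_m^\circ>\omega$, formula (2.6) shows that $V$ has a corner.

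*Step 5: an unsatisfiable formula gives no segment.* Fix any $\lambda>0$ and a packing solution $x$. We claim that the two inequalities of the last gate are not both tight.

If $\omega>P_m$, then (2.5) gives $x_m\le P_m/\omega<1$. So the first inequality is slack.

Now let $\omega\le P_m$. By (2.5), $x$ maximizes the concave function $\Phi(x)=\sum_i(p_i\log x_i-\omega x_i)$ over (3.2), with $\omega$ held fixed. Let $\varepsilon_k$ be the largest deviation of $x$ from $x^\circ$ in gates $0,\dots,k$, with $\varepsilon_{-1}=0$. We prove by induction that

$$\varepsilon_k=O(\varepsilon_{k-1}+\sqrt{m\eta})\qquad(k<m).\tag{3.3}$$

Let $\tilde x$ agree with $x$ before gate $k$, and follow the greedy rule from gate $k$ on. The greedy rules are Lipschitz. By the induction hypothesis, $\tilde x$ is therefore within $2^{O(m)}\sqrt\eta<1/100$ of $x^\circ$. In particular it is feasible, with all entries at least $1$.

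Every positive feasible point has entries $O(1)$. Hence $\Phi(x)\ge\Phi(\tilde x)$ implies

$$P_k\sum_{i\in\text{gate }k}(\log\tilde x_i-\log x_i)\le O\Big(\sum_{l>k}P_l+m\omega\Big)=O(m\eta P_k).$$

Given the earlier variables, $\tilde x$ maximizes the sum of logarithms for gate $k$. This sum is strongly concave on the bounded feasible set. So $|x_i-\tilde x_i|=O(\sqrt{m\eta})$ in gate $k$, which proves (3.3).

Thus $\varepsilon_{m-1}<1/100$, and (U) gives $a_m(x)>0$. The second inequality of the last gate is then slack, and the claim follows.

The last two inequalities of a clamp cannot both be tight either, since this would violate its first. So the tight columns of each gate are linearly independent on that gate's own rows. These rows do not occur in earlier gates, and hence all tight columns of $B$ are independent.

All minimizers of the reduced problem are supported on the tight columns and have the same $Br$. The minimizer is therefore unique. A minimum of smooth functions over a compact set is differentiable wherever the minimizer is unique. So $V$ has no corner. ∎

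### 3.3 The smoothed number of critical slopes

The proof has three parts. Concavity limits the speed of the dual solution. The expected number of critical slopes is controlled by the speeds of the nearly active letters. Finally, a sampling argument shows that few of these letters can move fast.

We use the parameter $T=1/\lambda$, and a dot denotes $d/dT$. Define

$$g_i(T)=-T\log y_i,\qquad f(T)=\sum_ip_ig_i(T)=\min_D\,[D+TR(D)],$$

$$\tau_j(T)=T\log\sum_ip_ie^{(g_i-\bar d_{ij})/T},\qquad\pi_j(i)=p_ie^{(g_i-\bar d_{ij}-\tau_j)/T}.$$

Each $\pi_j$ is a probability vector. Since $c_j=e^{(\tau_j-\xi_j)/T}$, we have $\tau_j\le\xi_j$, with equality exactly for active letters. The function $f$ is concave, and its right derivative $f'_+\ge0$ is the rate of an optimal channel.

The vector $g$ is continuous in $T$, because $y$ is unique. By (2.2), it is definable as a function of $(T,\xi)$ in the real exponential field. This structure is o-minimal [26], so definable functions of one variable are $C^2$ outside a finite set [11]. We disregard these finitely many points in integrals over $T$. Definability also gives the measurability needed below.

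Put

$$L=\log\frac1{p_{\min}},\qquad\kappa(T)=\min\Big\{L,\frac2{T^2}\Big\},\qquad H(T)=-Tf''(T)\ge0,\qquad\mathcal L=\log\frac N{\sigma p_{\min}}.$$

**Lemma 3.6.** *At every point where $g$ is $C^2$, the following hold.*

*(a) For every letter, $|\dot\tau_j-\langle\pi_j,\dot g\rangle|\le\kappa$. For active letters, $|\langle\pi_j,\dot g\rangle|\le\kappa$.*

*(b) There are numbers $\iota_i\in[0,\kappa]$ with $\sum_ip_i(\dot g_i-\iota_i)^2\le H$.*

*Moreover,*

$$\int_0^\infty\kappa\,dT=2\sqrt{2L},\qquad\int_0^\infty\sqrt{\mathbb E H(T)}\,dT=O(\mathcal L).\tag{3.4}$$

*Proof.* Suppose a random variable ranges over an interval of length $a$. Its cumulant generating function then has second derivative at most $a^2/4$. This gives Hoeffding's lemma. It also gives $D_{KL}(P\|P')\le a^2/8$ whenever $\log(P/P')$ ranges over such an interval.

Any two rows of $d$ differ entrywise by at most $1$, so $|g_i-g_{i'}|\le1$. Hence $\log(\pi_j(i)/p_i)$ ranges over an interval of length at most $2/T$ that contains $0$. It is also at most $L$. Therefore $D_{KL}(\pi_j\|p)\le\kappa$.

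Differentiation gives $\dot\tau_j=\langle\pi_j,\dot g\rangle-D_{KL}(\pi_j\|p)$. For an active letter, $\tau_j$ is at its maximum $\xi_j$, so $\dot\tau_j=0$. This proves (a).

Let $r$ be optimal at $T$. Its channel is $w_{ij}=r_j\pi_j(i)/p_i$. Put $\iota_i=D_{KL}(w_i\|r)$. On the support of $r$, the logarithm of $w_{ij}/r_j$ lies in $[-2/T,2/T]$ and is at most $L$. So $\iota_i\le\kappa$.

The function $\hat g_i(T')=-T'\log\sum_jr_je^{-d_{ij}/T'}$ is concave, being the perspective of a concave function. At $T'=T$ it has value $g_i(T)$ and derivative $\iota_i$. Applying (2.3) at $T'$ gives

$$\sum_ip_i\hat g_i(T')-f(T')\ \ge\ T'\sum_ip_i\,\psi\Big(\frac{g_i(T')-\hat g_i(T')}{T'}\Big).$$

Both sides are nonnegative and vanish at $T'=T$. There the left side has second derivative at most $-f''(T)$, and the right side has second derivative $T^{-1}\sum_ip_i(\dot g_i-\iota_i)^2$. This proves (b).

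The first integral in (3.4) is elementary. For the second, note that the bound $\iota_i\le\kappa$ holds for every optimal channel at every $T$. Hence $f'_+\le\kappa$.

If $f_+'(T)>0$, then two different letters $j,k$ are active. With $\bar d_j=\sum_ip_i\bar d_{ij}$, Jensen's inequality and Hoeffding's lemma give $0\le\tau_j-(f-\bar d_j)\le1/(2T)$. Thus

$$|\xi_j-\xi_k+\bar d_j-\bar d_k|\le\frac1{2T}.$$

For a fixed pair this has probability at most $1/(\sigma T)$. It follows that

$$\mathbb Ef'_+(T)\le\min\Big\{L,\ \frac2{T^2},\ \frac{N^2}{\sigma T^3}\Big\}.$$

Concavity gives $\int_T^{2T}H\le2Tf'_+(T)$. By the Cauchy–Schwarz inequality,

$$\int_T^{2T}\sqrt{\mathbb EH}\le\sqrt2\,\min\Big\{T\sqrt L,\ \sqrt2,\ \frac N{\sqrt{\sigma T}}\Big\}.$$

Sum over $T=2^k$ for $k\in\mathbb Z$. The terms with $T\le L^{-1/2}$ or $T\ge N^2/\sigma$ contribute $O(1)$, and there are $O(\mathcal L)$ other terms. ∎

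Now let $\xi'$ be an independent copy of $\xi$, and put

$$Z=\max_j|\xi_j-\xi_j'|,\qquad J(T)=\{j:\ \xi_j'<\tau_j(T)\}.$$

Thus $J(T)$ consists of the letters that would violate (2.2) if their offsets were redrawn.

**Lemma 3.7.** $\displaystyle\ \mathbb E\,\mathcal K\le\frac1{\sigma^2}\int_0^\infty\mathbb E\Big[Z\sum_{j\in J(T)}|\dot\tau_j(T)|\Big]dT.$

*Proof.* Define $\tau_j^\circ$ like $\tau_j$, but using the vector $g$ of the problem with letter $j$ deleted. It is independent of $(\xi_j,\xi_j')$.

At a critical slope, some active letter $j$ is unused by a minimizer. That minimizer also solves the problem without $j$, so $\tau_j^\circ(T)=\xi_j$. Let $\varphi$ be the density of $\xi_j$. The one-dimensional area formula gives

$$\mathbb E\,\mathcal K\le\sum_j\mathbb E\,\#\{T:\tau_j^\circ(T)=\xi_j\}=\sum_j\mathbb E\int_0^\infty\varphi(\tau_j^\circ)\,|\dot\tau_j^\circ|\,dT .$$

For every real $a$ we have $\mathbb E[\xi_j\mathbf 1_{\xi_j>a}]=\mathbb E[-\xi'_j\mathbf 1_{\xi'_j<a}]=\sigma^2\varphi(a)$. Consequently

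$$\sigma^2\varphi(a)=\mathbb E\big[(\xi_j-\xi_j')\mathbf 1\{\xi_j'<a<\xi_j\}\big].$$

Use this with $a=\tau_j^\circ(T)$. When $\tau_j^\circ(T)<\xi_j$, condition (2.2) shows that deleting $j$ has no effect near $T$, so $\tau_j=\tau_j^\circ$ there. If also $\xi_j'<\tau_j^\circ(T)$, then $j\in J(T)$. The lemma follows. ∎

**Lemma 3.8.** *Let $\nu=\min\{M,N\}$. For each $T$ there is a random integer $\Lambda\ge1$ with $\mathbb E[Z^2\Lambda^2]=O(\sigma^2\mathcal L^3)$, uniformly in $T$, such that whenever $g$ is $C^2$ at $T$,*

$$\sum_{j\in J(T)}|\dot\tau_j|\le\Lambda\Big(4\nu\kappa+2\sqrt{\nu H/p_{\min}}\Big).$$

*Proof.* Condition on $\xi_j^-=\min\{\xi_j,\xi_j'\}$ and $\xi_j^+=\max\{\xi_j,\xi_j'\}$ for all $j$. This fixes $Z$. Call $j$ *cheap* if $\xi_j=\xi_j^-$. These events are independent fair coin tosses. Since $\tau_j\le\xi_j$, we have $J=\{j:\xi_j^-<\tau_j\}$, and no member of $J$ is cheap.

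Call a set of letters *clean* if it contains no letter that is both cheap and active. We claim that for every fixed set $E$ and every $k\ge0$,

$$\mathbb P(E\text{ is clean and }|E\cap J|\ge k)\le2^{-k}.\tag{3.5}$$

Let $\tau^E$ be computed after replacing $\xi_j$ by $\xi_j^+$ for all $j\in E$. The set $J^E=\{j\in E:\xi_j^-<\tau_j^E\}$ depends only on the coins outside $E$. If $E$ is clean, the replacement only raises offsets of inactive letters. By (2.2) it then leaves $g$ unchanged, so $J^E=E\cap J$. The event in (3.5) thus requires that $|J^E|\ge k$ and that no member of $J^E$ be cheap. Conditioning on the coins outside $E$ proves (3.5).

The vectors $a_j=(e^{-(\bar d_{ij}+\xi_j^-)/T})_{i\le M}$ are fixed by our conditioning. For $1\le m\le M$, an *$m$-range* is a set $\{j:\langle a_j,z\rangle>\theta\}$, where $\theta\in\mathbb R$ and $z$ has at most $m$ nonzero entries.

Halfspaces in $\mathbb R^m$ have VC dimension $m+1$. By Sauer's lemma, the number of $m$-ranges is at most $M^m(N+1)^{m+1}\le W^m$, where $W=M(N+1)^2$.

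Let $\Lambda_0$ be the largest value of $|E\cap J|/m$ over all $m$ and all clean $m$-ranges $E$. By (3.5) and a union bound, for $a\ge1$,

$$\mathbb P(\Lambda_0\ge\log_2W+a)\le\sum_{m\ge1}2^{-ma}\le2^{1-a}.$$

Put $\Lambda=\max\{1,\lceil2\Lambda_0\rceil\}$. Its conditional second moment is $O(\mathcal L^2)$. Since $\mathbb EZ^2=O(\sigma^2\mathcal L)$, the moment bound follows.

The rest of the proof is deterministic. With $u_i=p_ie^{g_i/T}$, we have

$$u_i\,a_j(i)=\gamma_j\pi_j(i),\qquad\gamma_j=e^{(\tau_j-\xi_j^-)/T}.$$

Here $\gamma_j=1$ for cheap active letters, and $\gamma_j>1$ exactly on $J$. In particular $J=\{j:\langle a_j,u\rangle>1\}$ is a clean $M$-range. So $|J|\le\min\{M\Lambda_0,N\}\le\nu\Lambda$.

Let $v_1\ge\dots\ge v_M$ be the numbers $|\dot g_i|$ in decreasing order. We claim that for $0\le m<M$,

$$\#\{j\in J:\ |\langle\pi_j,\dot g\rangle|>\kappa+2v_{m+1}\}\le m\Lambda.\tag{3.6}$$

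For $m=0$ this is clear. Otherwise let $I$ index the $m$ largest entries, and consider the two $m$-ranges

$$E_\pm=\Big\{j:\ \pm\gamma_j\sum_{i\in I}\pi_j(i)\dot g_i>\kappa+v_{m+1}\Big\}.$$

Dropping the coordinates outside $I$ changes $\langle\pi_j,\dot g\rangle$ by at most $v_{m+1}$. Lemma 3.6(a) therefore shows that both ranges are clean. Every letter counted in (3.6) belongs to one of them, since $\gamma_j>1$. This proves (3.6).

Sort $J$ by decreasing $|\langle\pi_j,\dot g\rangle|$, and cut it into at most $\nu$ consecutive blocks of size $\Lambda$, the last possibly shorter. By (3.6) and Lemma 3.6(a), each letter in block $m$ has $|\dot\tau_j|\le2\kappa+2v_m$. Lemma 3.6(b) and the Cauchy–Schwarz inequality give

$$\sum_{m\le\nu}v_m\le\nu\kappa+\sqrt{\nu H/p_{\min}} .$$

Summing over the blocks completes the proof. ∎

**Proof of Theorem 3.3.** Combine Lemmas 3.7 and 3.8, and apply the Cauchy–Schwarz inequality at each $T$:

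$$\mathbb E\,\mathcal K\le O\Big(\frac{\mathcal L^{3/2}}\sigma\Big)\int_0^\infty\Big(4\nu\kappa+2\sqrt{\nu/p_{\min}}\,\sqrt{\mathbb EH}\Big)dT .$$

Since $\nu\le M\le1/p_{\min}$, we have $\nu\le\sqrt{\nu/p_{\min}}$. By (3.4), the integral is $O(\mathcal L\sqrt{\nu/p_{\min}})$. ∎

### 3.4 Convergence of the CBA algorithm

**Proof of Theorem 3.4.** Constants here may depend on the problem and on $D$. Let $S$ be the set of active letters at $\lambda^*$. We first prove the error bound

$$\operatorname{dist}(r,Q_D)^2+\sum_{j\notin S}r_j\le C\,e(r)\qquad(r\in\Sigma_N).\tag{3.7}$$

Write

$$e(r)=[F_{\lambda^*}(r)-V(\lambda^*)]+\sup_{\lambda\ge0}\,[F_\lambda(r)-F_{\lambda^*}(r)-(\lambda-\lambda^*)D].$$

By (2.3), the first term is at least a constant times $\|Ar-y\|^2+\sum_{j\notin S}r_j$. The first two $\lambda$-derivatives of $F$ are bounded, and $\lambda^*>0$. So the second term is at least a constant times $(\partial_\lambda F_{\lambda^*}(r)-D)^2$. Moreover,

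$$\partial_\lambda F_{\lambda^*}(r)=\langle\delta,r\rangle+O(\|Ar-y\|).$$

Thus $r$ violates the equations defining $Q_D$ by $O(\sqrt{e(r)})$. Hoffman's theorem [15] bounds the distance to a nonempty polyhedron by a constant times the violation of its constraints. This gives (3.7).

Suppose $D$ is not degenerate, and take $r^\circ\in Q_D$ positive on $S$. By (2.4), $D_{KL}(r^\circ\|r^{(n)})\le\log N$. So the numbers $r_j^{(n)}$ with $j\in S$ stay bounded away from zero. If $r^*$ is the point of $Q_D$ nearest to $r^{(n)}$, then (3.7) gives

$$D_{KL}(r^*\|r^{(n)})\le\sum_{j\in S}\frac{(r_j^*-r_j^{(n)})^2}{r_j^{(n)}}+\sum_{j\notin S}r_j^{(n)}\le C'e_n ,$$

where we may take $C'>1$. Put $K_n=\min_{r\in Q_D}D_{KL}(r\|r^{(n)})$. By (2.4),

$$0\le K_{n+1}\le K_n-e_n\le(1-1/C')K_n .$$

Hence $e_n\le K_n$ decays geometrically.

Now suppose that an active letter $j$ vanishes on $Q_D$. By (2.4), $e_n\to0$, and then (3.7) gives $r_j^{(n)}\to0$.

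Since $\partial_\lambda^2F<0$ on the compact set $Q_D$, the root $\lambda(r)$ of $\partial_\lambda F_\lambda(r)=D$ is smooth near $Q_D$. So $c_j(\lambda(r),r)$ is Lipschitz near $Q_D$, and it equals $1$ on $Q_D$. By (3.7),

$$r_j^{(n+1)}/r_j^{(n)}=1+O(\sqrt{e_n}).$$

All these ratios are positive. If $\sum_n\sqrt{e_n}$ were finite, $r_j^{(n)}$ would have a positive limit, which is a contradiction. ∎

## 4 Examples and Discussions

### 4.1 Targets at which the CBA algorithm is slow

**Corollary 4.1.** *For the problem in Theorem 3.1(i), the CBA algorithm fails to converge geometrically at $2^n-1$ or more target distortions. In the setting of Theorem 3.3, it almost surely converges geometrically at all but at most $2\mathcal K$ targets in $(D_{\min},D_{\max})$.*

*Proof.* If $D$ is an endpoint of a linear segment, then $Q_D$ is a proper face of $Q(\lambda)$. A minimizer that is positive on all active letters lies in the relative interior of $Q(\lambda)$, so it is not in $Q_D$. Hence every endpoint in $(D_{\min},D_{\max})$ is degenerate. Counting right endpoints proves the first statement.

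Every degenerate $D$ has a critical slope. For the second statement it therefore suffices to exclude interior points of segments. At such a point, $Q_D$ meets the relative interior of $Q(\lambda)$. Degeneracy would then force some active letter $j$ to vanish on all of $Q(\lambda)$. The problem without $j$ would have a segment of the same slope, with $\xi_j=\tau_j^\circ(1/\lambda)$. This confines $\xi_j$ to a countable set determined by the other offsets, which has probability zero. ∎

Consider Berger's example with two source letters and three reproduction letters, tested in [9, Section 4.2]. No two columns of $A$ are proportional. So along its linear segment all three output probabilities vary, and they are positive in the interior. By Theorem 3.4, the CBA algorithm converges geometrically at every interior point of the segment, but not at its two endpoints. Updating the multiplier thus resolves the segment, although it does not remove the slowdown at the bifurcations.

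### 4.2 Sharpness of the smoothed bound

Take $M=N$, the uniform source, Hamming distortion $\bar d$, and $\sigma=1/\log N$. With probability tending to one, the offsets are distinct and differ by less than $1$. We show that $\mathcal K\ge N-1$ on this event.

The matrix $A$ is nonsingular, so the minimizer is unique and continuous in $\lambda$. For small $\lambda$ only one letter is active, by the estimate for two active letters in the proof of Lemma 3.6. For large $\lambda$ all letters are used, because $r_j=0$ would give

$$c_j\ge p_j\,e^{\lambda(1+\min_k\xi_k-\xi_j)}>1 .$$

So at least $N-1$ letters have a largest slope at which they are unused. Each is active at that slope, by continuity.

These slopes are distinct. If two letters $j,k$ are both unused, then $y_j=y_k$, and hence $c_j/c_k=e^{\lambda(\xi_k-\xi_j)}\ne1$. Thus $\mathcal K\ge N-1$. Theorem 3.3 gives $\mathbb E\,\mathcal K=O(N\log^{7/2}N)$, so it is sharp here up to logarithmic factors.

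### 4.3 Limitations

Theorems 3.1 and 3.2 concern the exact curve. Most segments in Theorem 3.1 are exponentially short, and the reduction in Theorem 3.2 uses exponentially small probabilities. These theorems limit methods that resolve every bifurcation. They do not obstruct approximating $R(D)$ to a fixed accuracy. We also do not claim that the dependence on $\sigma$ in Theorem 3.3 is optimal, nor the dependence on $p_{\min}$ for strongly nonuniform sources.

## 5 Conclusion

For alphabets of size $n$ and distortions in $\{0,1,2\}$, the largest possible number of linear segments of an RD curve is $2^{\Theta(n)}$. With three distortion values, it is already NP-hard to decide whether there is any. After a random offset is added to each reproduction letter, a uniform source has only a nearly linear expected number of bifurcations, whatever the original bounded distortion matrix. The CBA algorithm then converges geometrically at all but a nearly linear expected number of targets. It remains open whether all bifurcations of a perturbed problem can be located in expected polynomial time.
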